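\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{as}{Assumption}

\newcommand{\He}{\mathrm{He}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\betahat}{\hat{\beta}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\allowdisplaybreaks

\title{A Planted Clique Barrier to Improving the Lasso-Based Test of Heteroskedasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Lasso-based coefficient of variation test (LCVT) of Shinkyu (2022) looks only at the residuals. We ask whether it can be improved by relating the residuals to the covariates. We keep the Gaussian model and the sparsity condition of that paper, and let the number of covariates lie between a multiple and a power of the sample size $n$. Under our alternatives, the error variance is quadratic in an unknown index of at most $k$ covariates, with a coefficient of order $n^{-1/4}$. Assuming the planted clique conjecture, we prove that LCVT has exactly the largest worst-case limiting power among polynomial-time tests when $k\gg n^{1/4}(\log n)^4$. The exponent $1/4$ cannot be lowered. Among all tests, and without any conjecture, LCVT is suboptimal when $k\ll\sqrt n/\log n$ and optimal when $k\gg\sqrt n/\log n$.
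\end{abstract}

\section{Introduction}
The classical tests of heteroskedasticity of \citet{bp1979} and \citet{w1980} look for an association between squared residuals and functions of the covariates. A standard motivation is the random coefficient model of \citet{hh1968}, in which the error variance is a quadratic function of the covariates.

When the number of covariates $p$ is comparable to the sample size $n$, there are too many such functions to examine in the classical way. \citet{ly2019} used the coefficient of variation of the squared OLS residuals instead. \citet{s2022} made this idea available for $p>n$ by using Lasso residuals. The resulting test, LCVT, was shown to have a normal null limit, and its power was examined by simulation.

After the mean has been fitted, LCVT discards the covariates. As a consequence, it notices fluctuations of the variance only when they are of order $n^{-1/4}$ or larger. In nonparametric regression with a sufficiently smooth mean, \citet{kk2023} showed that this order is minimax when the variances are arbitrary. However, if the variance has a known simple form and depends on few covariates, one would expect to do much better by searching for those covariates.

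Such a search may be computationally infeasible, as \citet{br2013} showed for sparse principal components under the planted clique conjecture. The closest result that we know of is due to \citet{bb2020}. They considered regression on an index of $k$ covariates with a random sign. They proved that detection is hard when the signal variance is below $k/\sqrt n$, up to logarithmic factors. Their result assumes a partite variant of the conjecture and requires $k=o(n^{1/6})$, so it stops well before the signal reaches $n^{-1/4}$. For related models, \citet{flwy2018}, \citet{av2023}, \citet{dplb2024}, and \citet{cs2026} gave lower bounds for statistical query or low-degree algorithms. These results concern rates. Exact constants for efficient tests were obtained by \citet{mw2023} for the spiked Wigner model under a strengthened low-degree conjecture, and by \citet{nr2025} for the planted clique problem itself.

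In this study, we find the exact worst-case limiting power of the best polynomial-time test against sparse random coefficient alternatives of size $n^{-1/4}$. We work with Gaussian covariates and errors, a sparse mean, and $p$ between a multiple and a power of $n$. Under the ordinary planted clique conjecture, the answer is the power of LCVT as soon as $k\gg n^{1/4}(\log n)^4$. The bound also applies to tests that know the regression coefficient, the distribution of the covariates, and the form of the variance function. The obstacle is purely computational when $k\ll\sqrt n/\log n$, because exhaustive search then has power tending to one. The proof uses two devices. The first plants a signal in simulated covariates by aligning two eigenbases. The second extends hardness by analytic continuation, from distributions that we can simulate to the regression model.

Section 2 describes the model and the tests, and Section 3 states the theorems. Section 4 explains how the hard instances are built. Section 5 concludes. All proofs are in the appendix.

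\section{Model and Test Statistics}
For a vector $a$, we write $\|a\|$, $\|a\|_1$, and $\|a\|_\infty$ for the usual norms and $\|a\|_0$ for the number of nonzero entries. The operator and Frobenius norms of a matrix are $\|\cdot\|_{\op}$ and $\|\cdot\|_F$. The standard normal density, distribution function, and upper $\alpha$ quantile are $\phi$, $\Phi$, and $z_\alpha$. We use the Hermite polynomials $\He_2(x)=x^2-1$ and $\He_4(x)=x^4-6x^2+3$. The relation $a_n\ll b_n$ means $a_n=o(b_n)$. The letter $C$ stands for a positive constant whose value may change.

We observe independent copies $(X_i,Y_i)\in\mathbb R^p\times\mathbb R$, $i=1,\ldots,n$, from
\begin{equation*}
Y_i=X_i^T\beta_0+\epsilon_i,\qquad \epsilon_i=\sigma(X_i)\xi_i .
\end{equation*}
Put $s_0=\|\beta_0\|_0$. We always assume $\kappa n<p\le n^A$ for fixed $\kappa>0$ and $A>1$. The null hypothesis $H_0$ is that $\sigma(\cdot)$ equals a fixed constant $\sigma_0>0$. Our alternatives are
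\begin{equation}
\sigma(x)^2=\sigma_0^2\{1-\theta+\theta(u^Tx)^2\},\qquad \Var(u^TX_i)=1,\quad \|u\|_0\le k, \label{alt}
\end{equation}
where $u$ is unknown and $\theta\in(0,1/2]$ depends on $n$. We always assume
\begin{equation*}
n^{1/4}\theta\to h\in[0,\infty).
\end{equation*}
Model \eqref{alt} arises when the coefficient of unit $i$ is $\beta_0$ plus an independent centered normal multiple of $u$.

Let $\betahat$ minimize $n^{-1}\|Y-X\beta\|^2+2\lambda_0\|\beta\|_1$, where $Y$ and $X$ are the response vector and the design matrix. Let $\hat\epsilon_i=Y_i-X_i^T\betahat$. The statistic of \citet{s2022} can be written as
\begin{equation*}
T=\frac{n^{-1}\sum_{i=1}^n\hat\epsilon_i^4}{(n^{-1}\sum_{i=1}^n\hat\epsilon_i^2)^2}-1 .
\end{equation*}
At level $\alpha\in(0,1)$, LCVT rejects when $\sqrt n(T-2)>\sqrt{24}\,z_\alpha$.

As competitors, we use sign versions of the White test. Let $\tilde\beta$ be the Lasso computed from the first $\lfloor n/2\rfloor$ observations and tuned for that sample size. Put $\tilde\epsilon_i=Y_i-X_i^T\tilde\beta$. Form $\lfloor n/4\rfloor$ disjoint pairs $(i,i')$ from the other observations, and define
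\begin{equation*}
\hat\tau(v)=\frac1{\lfloor n/4\rfloor}\sum_{(i,i')}\sgn(\tilde\epsilon_i^2-\tilde\epsilon_{i'}^2)\,\sgn\{(v^TX_i)^2-(v^TX_{i'})^2\}.
\end{equation*}
The \emph{scan test of order $m$} rejects when $\max_{\|v\|_0\le m}\hat\tau(v)>C_1\sqrt{m\log p/n}$, where $C_1$ is a sufficiently large absolute constant. For $m=1$ it examines each covariate once. For large $m$ it is an exhaustive search.

A sequence of tests is called \emph{polynomial-time} if it is computed by randomized circuits of size polynomial in $n$ from the data rounded to polynomially many binary digits. The Lasso is a convex quadratic program, so LCVT and the scan test of order one can be implemented in this way.

\section{Theoretical Results}
Our first two assumptions are the conditions of \citet{s2022}, with the tuning constant made explicit.

\begin{as}
$X_i\sim N(0,\Sigma)$ and $\xi_i\sim N(0,1)$ are independent. The eigenvalues of $\Sigma$ are at least $C_{\min}$ and its diagonal entries are at most $C_{\max}$, for fixed positive $C_{\min}$ and $C_{\max}$.
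\end{as}

\begin{as}
$s_0=o(\sqrt n/(\log p)^2)$, and $\lambda_0=C_0\sqrt{\log p/n}$ for a constant $C_0\ge8\sigma_0\sqrt{C_{\max}}$.
\end{as}

The third assumption is needed only for Theorem \ref{thm:comp}. Let $\mathcal G(N)$ be the random graph on $N$ vertices whose edges appear independently with probability $1/2$. Let $\mathcal G(N,m)$ be obtained from it by adding all edges within a uniformly chosen set of $m$ vertices.

\begin{as}
For every sequence $m_N\le N^{2/5}$ and every sequence of randomized circuits of size polynomial in $N$, the acceptance probabilities under $\mathcal G(N)$ and $\mathcal G(N,m_N)$ differ by $o(1)$.
\end{as}

This assumption is unproved. It is the planted clique conjecture, stated for circuits. The conjecture is usually made with any exponent below $1/2$ in place of $2/5$; see \citet{bbh2018}.

We begin with the power of LCVT. Define
\begin{equation*}
\Pi(h)=\Phi\big(\sqrt{3/2}\,h^2-z_\alpha\big).
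\end{equation*}

\begin{thm}\label{thm:power}
Let Assumptions 1 and 2 hold. Suppose that $V_n=\sigma(X_i)^2/\sigma_0^2$ satisfies
\begin{equation}
EV_n=1,\quad \sqrt n\Var(V_n)\to2h^2,\quad EV_n^6=O(1),\quad nP(V_n>2)\to0. \label{gen}
\end{equation}
Then $\sqrt n(T-2)\xrightarrow{d}N(6h^2,24)$, and the power of LCVT tends to $\Pi(h)$. In particular, this holds along every sequence of alternatives \eqref{alt}.
\end{thm}

For the lower bounds, it is enough to consider $\beta_0=0$, $\Sigma=I$, and $\sigma_0=1$. With these values, let $P_0$ be the distribution of the sample under $H_0$, and let $P_u$ be its distribution under \eqref{alt}. Write $E_0$ and $E_u$ for the expectations. We identify a test with its rejection probability $\varphi_n$ given the data. The following is our main result.

\begin{thm}\label{thm:comp}
Let Assumption 3 hold, and let $k\ge\sqrt n\,\theta(\log n)^4$. Then every polynomial-time test with $\limsup_nE_0\varphi_n\le\alpha$ satisfies
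\begin{equation}
\limsup_{n\to\infty}\ \inf_{\|u\|=1,\ \|u\|_0\le k}E_u\varphi_n\le\Pi(h). \label{env}
\end{equation}
\end{thm}

The test in Theorem \ref{thm:comp} needs the correct level at only one distribution, and it may depend on $\theta$ and $k$. LCVT attains the bound without knowing $\theta$, $k$, $\beta_0$, or $\Sigma$. By Theorem \ref{thm:power}, it remains optimal when \eqref{alt} is enlarged to any class of variance functions satisfying \eqref{gen}.

The next theorem shows that the condition on $k$ is necessary up to logarithmic factors, and that the restriction on computing time matters.

\begin{thm}\label{thm:scan}
Let Assumptions 1 and 2 hold. In each of the following cases, the scan test of order $m$ has size tending to zero and power against \eqref{alt} tending to one:
\begin{equation*}
\textup{(a)}\ \ m=1\ \text{ and }\ k\ll\frac{\sqrt n\,\theta}{\sqrt{\log p}};\qquad\qquad
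\textup{(b)}\ \ m=k\ \text{ and }\ k\ll\frac{n\theta^2}{\log p}.
\end{equation*}
\end{thm}

Beyond the range of part (b), LCVT is optimal without any conjecture.

\begin{thm}\label{thm:info}
If $k\gg n\theta^2/\log p$, then \eqref{env} holds for every test with $\limsup_nE_0\varphi_n\le\alpha$.
\end{thm}

Table \ref{tab} collects the conclusions for $h>0$. The case $h=0$, where $\Pi(0)=\alpha$, is also informative. For example, let $k=\lfloor n^{0.3}\rfloor$ and $\theta=n^{-0.3}$. Then exhaustive search is consistent, whereas under Assumption 3 no polynomial-time test has worst-case limiting power above its level.

\begin{table}[ht]
\centering
\caption{Largest worst-case limiting power at level $\alpha$ when $h>0$. The starred entry uses Assumption 3.}\label{tab}
\begin{tabular}{cccc}
\toprule
Size of the variance index & LCVT & Polynomial time & All tests\\ \midrule
$k\ll n^{1/4}/\sqrt{\log n}$ & $\Pi(h)$ & $1$ & $1$\\
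$n^{1/4}(\log n)^4\ll k\ll\sqrt n/\log n$ & $\Pi(h)$ & $\Pi(h)^*$ & $1$\\
$k\gg\sqrt n/\log n$ & $\Pi(h)$ & $\Pi(h)$ & $\Pi(h)$\\ \bottomrule
\end{tabular}
\end{table}

\section{Construction of Hard Instances}
To prove Theorem \ref{thm:comp}, we draw the responses first and then generate the covariates from a graph. Under $P_u$, the conditional covariance of $X_i$ given $Y_i$ is close to $I+\theta(Y_i^2-1)uu^T$. We must therefore increase the variance along an unknown direction for some observations and decrease it for others.

Let $W$ denote a $d\times d$ GOE matrix, that is, a symmetric matrix with independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it. Known arguments turn a graph into a matrix $R$ that is approximately $W$ if there is no planted clique, and approximately $\lambda uu^T+W$ if there is one. Here $u$ is the normalized indicator of the clique.

The clique is hard to find only if $d$ exceeds the square of its size, so for $h>0$ we need $d\gg\sqrt n$. The reductions of \citet{bb2019,bb2020} that pass between GOE, Wishart, and inverse Wishart matrices compare these matrices in total variation. This requires $d\ll n^{1/3}$; see \citet{bder2016}. The following algorithm needs only that two spectra be close in Euclidean distance. Its inputs are $R$, $\lambda>0$, and real numbers $a_1,\ldots,a_n$.

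\begin{enumerate}
\item Put $w_i=a_i/\{\lambda(1+a_i)\}$ and $c_w=(1-2\sum_iw_i^2)^{1/2}$. Draw independent $G_i,G_i'\sim N(0,I_d)$ and an independent GOE matrix $W'$. Form
\begin{equation*}
S=\sum_{i=1}^nw_i(G_iG_i^T-G_i'G_i'^T)+c_wW'.
\end{equation*}
\item Compute $R=U\diag(\Lambda)U^T$ and $S=V\diag(\Lambda')V^T$, with decreasing eigenvalues and independent uniformly random signs for the eigenvectors.
\item Output $X_i=UV^TG_i$ for $i=1,\ldots,n$.
\end{enumerate}

\begin{prop}\label{prop:align}
Suppose that $d\to\infty$, $\bar a>0$, and $n\bar a^2\ll\lambda^2\ll d\le n^{2/3}$. Let $\max_i|a_i|\le\bar a$. If $R=W$, the output has distribution $N(0,I_d)^{\otimes n}$. If $R=\lambda uu^T+W$ with $\|u\|=1$, the total variation distance between the distribution of the output and
\begin{equation*}
\bigotimes_{i=1}^nN(0,I_d+a_iuu^T)
\end{equation*}
tends to zero, uniformly in $u$ and $a_1,\ldots,a_n$.
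\end{prop}

One difficulty remains. By randomizing $a_i$, we can make $u^TX_i$ given $Y_i$ a scale mixture of normals. Such a mixture has nonnegative excess kurtosis. Under $P_u$, however, the conditional excess kurtosis is approximately $3\theta^2(2-4Y_i^2)$. When $h>0$, the discrepancy is of order $n^{-1/2}$ per observation, so it cannot be ignored in total variation.

We therefore simulate a whole family of distributions indexed by $t\ge0$, in which the regression model would formally correspond to $t=-4$. Along a subsequence, the limiting power of any test is an entire function of $t$. For a polynomial-time test, Assumption 3 forces this function to be constant on $t\ge0$. It then has the same value at $t=-4$.

\section{Conclusion}
In the Gaussian model of \citet{s2022} with polynomially many covariates, we determined when LCVT can be improved against sparse random coefficient alternatives of size $n^{-1/4}$. Up to logarithmic factors, an improvement exists when the variance depends on fewer than $n^{1/2}$ covariates. Under the planted clique conjecture, a polynomial-time improvement exists only when it depends on fewer than $n^{1/4}$. Above these thresholds, the worst-case limiting power of LCVT cannot be raised by any positive amount. The results are asymptotic, and a logarithmic gap remains between Theorem \ref{thm:comp} and Theorem \ref{thm:scan}(a).

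\section*{Appendix}
By rescaling, we take $\sigma_0=1$. All statements are for sufficiently large $n$. Write $\ell=\log n$.

We use two standard formulas. Let $K$ and $K'$ be symmetric with operator norms at most $1/2$. If $L_K$ is the density of $N(0,I+K)$ with respect to $N(0,I)$, then Gaussian integration gives
\begin{equation}
\int L_KL_{K'}\,dN(0,I)=\det(I-KK')^{-1/2}. \label{det}
\end{equation}
Next, let $J$ be the size of the intersection of two independent uniform $m$-subsets of $\{1,\ldots,d\}$. Comparison with the binomial distribution \citep[Theorem 4]{h1963} gives
\begin{equation}
Ex^J\le\exp\{(x-1)m^2/d\},\qquad x\ge1. \label{hyp}
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:power}]
The treatment of the residuals follows \citet{s2022}, except that $X$ and $\epsilon$ are now dependent. With probability tending to one,
\begin{equation*}
\max_i\sigma(X_i)^2\le2,\qquad\max_{i,j}|X_{i,j}|\le C\sqrt{\log p},\qquad\max_j\frac1n\sum_iX_{i,j}^2\le2C_{\max}.
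\end{equation*}
Given such an $X$, each coordinate of $X^T\epsilon/n$ is centered normal with variance at most $4C_{\max}/n$. Hence $\|X^T\epsilon\|_\infty/n\le\lambda_0/2$ with conditional probability at least $1-2/p$. By Theorem 1 of \citet{rwy2010}, with probability tending to one,
\begin{equation}
\frac{\|Xv\|}{\sqrt n}\ge\frac14\|\Sigma^{1/2}v\|-9\sqrt{\frac{C_{\max}\log p}{n}}\,\|v\|_1\quad\text{for all }v. \label{re}
\end{equation}
This implies the compatibility condition. Theorem 6.1 of \citet{bv2011} then gives the first two of the following bounds, and \eqref{re} gives the third:
\begin{equation}
\begin{gathered}
\|\betahat-\beta_0\|_1=O_p(s_0\lambda_0),\qquad n^{-1}\|X(\betahat-\beta_0)\|^2=O_p(s_0\lambda_0^2),\\
\|\Sigma^{1/2}(\betahat-\beta_0)\|^2=O_p(s_0\lambda_0^2).
\end{gathered}\label{lasso}
\end{equation}

Put $r_i=X_i^T(\betahat-\beta_0)$. Then $\max_i|r_i|=o_p(1)$ and $\max_i\epsilon_i^2=O_p(\log p)$. For $j=2,4$, expanding $(\epsilon_i-r_i)^j$ yields
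\begin{equation*}
\frac1n\sum_i\hat\epsilon_i^j=\frac1n\sum_i\epsilon_i^j-\frac jn\sum_i\epsilon_i^{j-1}r_i+O_p\left(\frac{s_0(\log p)^2}{n}\right).
\end{equation*}
Given $X$ and all $|\epsilon_i|$, the signs of the errors are independent and symmetric. Hoeffding's inequality therefore gives $\|n^{-1}\sum_i\epsilon_i^{j-1}X_i\|_\infty=O_p(\log p/\sqrt n)$. By \eqref{lasso}, the middle term above is $O_p(s_0(\log p)^{3/2}/n)$. Thus, replacing residuals by errors changes both sample moments by $o_p(n^{-1/2})$.

We have $E\epsilon_i^2=1$ and $E\epsilon_i^4=3+3\Var(V_n)$. Linearizing $T$ at the moments $(1,3)$, we obtain
\begin{equation*}
\sqrt n(T-2)=\frac1{\sqrt n}\sum_i\He_4(\epsilon_i)+o_p(1).
\end{equation*}
By \eqref{gen}, $\sqrt nE\He_4(\epsilon_i)\to6h^2$, $\Var\He_4(\epsilon_i)\to24$, and $E|\He_4(\epsilon_i)|^3=O(1)$. Lyapunov's theorem gives the limit.

Under \eqref{alt}, $V_n=1+\theta\He_2(Z)$ with $Z\sim N(0,1)$. Then $\Var(V_n)=2\theta^2$ and $P(V_n>2)\le P(Z^2>1/\theta)=o(1/n)$, so \eqref{gen} holds.
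\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:align}]
The conditions imply that $\bar a\to0$ and $\delta:=4n\bar a^2/\lambda^2\to0$. Also $w_i^2\le\delta/n$, so $c_w\to1$. Both $R$ and $S$ have simple spectra almost surely. Give the symmetric matrices the inner product $\langle M,M'\rangle=\tr(MM')/2$, under which $W$ is a standard normal vector.

\emph{Step 1: the density of $S$.} The vectors $F_i=(G_i+G_i')/\sqrt2$ and $F_i'=(G_i-G_i')/\sqrt2$ are independent and standard normal. For symmetric $M$,
\begin{equation*}
\langle M,S\rangle=\sum_iw_iF_i^TMF_i'+c_w\langle M,W'\rangle .
\end{equation*}
Given $F_1,\ldots,F_n$, this is centered normal with variance $\langle M,M\rangle+\tr(M^2B)$, where
\begin{equation*}
B=\sum_iw_i^2(F_iF_i^T-I).
\end{equation*}
Thus $S$ is conditionally normal with covariance operator $I+K_B$, where $K_B(M)=BM+MB$. If $b_1,\ldots,b_d$ are the eigenvalues of $B$, those of $K_B$ are $b_j+b_l$ for $j\le l$. Hence $\|K_B\|_{\op}\le2\|B\|_{\op}$. Summing the squares of these eigenvalues and polarizing, we obtain
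\begin{equation}
\tr(K_BK_{B'})=(d+2)\tr(BB')+\tr(B)\tr(B'). \label{trace}
\end{equation}
Because $-\frac12\log(1-2x)-x\le2x^2$ for $|x|\le1/4$, we also have
\begin{equation}
E\exp\{\tr(MB)\}\le\exp(2\delta^2\|M\|_F^2/n)\quad\text{if }\|M\|_{\op}\le n/(4\delta). \label{mgf}
\end{equation}
For a unit vector $v$, take $M=\pm\delta^{-1}\sqrt{nd}\,vv^T$. This shows that $|v^TBv|>5\delta\sqrt{d/n}$ has probability at most $2e^{-3d}$. By a union bound over a $1/4$-net with at most $9^d$ points, the event
\begin{equation*}
\mathcal E=\{\|B\|_{\op}\le\eta\},\qquad\eta=10\delta\sqrt{d/n},
\end{equation*}
has probability tending to one.

Let $\rho$ be the density of $S$ given $\mathcal E$ with respect to the GOE. Let $(B',\mathcal E')$ be an independent copy of $(B,\mathcal E)$. By \eqref{det} and the power series of the log determinant,
\begin{align*}
P(\mathcal E)^2E\rho(W)^2&=E\big[1_{\mathcal E\cap\mathcal E'}\det(I-K_BK_{B'})^{-1/2}\big]\\
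&\le e^{16d^2\eta^4}E\big[1_{\mathcal E'}\exp\{\tr(K_BK_{B'})/2\}\big].
\end{align*}
By \eqref{trace}, the last exponent is $\tr(MB)$ with $M=\{(d+2)B'+\tr(B')I\}/2$. On $\mathcal E'$, we have $\|M\|_{\op}\le2d\eta\le n/(4\delta)$ and $\|M\|_F^2\le4d^3\eta^2$. Applying \eqref{mgf} given $B'$ and using $d^3\le n^2$, we obtain
\begin{equation}
\log E\rho(W)^2\le C\delta^4d^4/n^2+o(1)=o(d). \label{rho}
\end{equation}

\emph{Step 2: the spectrum of $S$.} Let $\Lambda(M)$ be the vector of decreasing eigenvalues of $M$. Put $\bar\Lambda=E\Lambda(W)$ and
\begin{equation*}
\mathcal L=\{x\in\mathbb R^d:\|x-\bar\Lambda\|\le3\sqrt d\}.
\end{equation*}
Note that $\|\bar\Lambda\|_\infty\le E\|W\|_{\op}\le C\sqrt d$. By the Hoffman--Wielandt inequality, $\Lambda(\cdot)$ is $\sqrt2$-Lipschitz for our inner product. The Gaussian Poincar\'e inequality bounds the variance of each coordinate of $\Lambda(W)$ by $2$, so $E\|\Lambda(W)-\bar\Lambda\|\le\sqrt{2d}$. Gaussian concentration then gives $P(\Lambda(W)\notin\mathcal L)\le e^{-d/2}$. By \eqref{rho} and the Cauchy--Schwarz inequality,
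\begin{equation*}
P(\Lambda(S)\notin\mathcal L)\le P(\mathcal E^c)+e^{o(d)-d/4}\to0 .
\end{equation*}

\emph{Step 3: two changes of measure.} Let $\mathbb Q$ be the joint distribution of all variables in the algorithm when $R=W$. Under $\mathbb Q$, the matrix $U$ is Haar distributed and independent of $\Lambda$.

For a fixed orthogonal $O$, replacing $(G_i,G_i',W',V)$ by $(OG_i,OG_i',OW'O^T,OV)$ preserves their joint distribution. It leaves $(\Lambda',V^TG_1,\ldots,V^TG_n)$ unchanged. Hence $V$ is Haar distributed and independent of this collection. The same is true of $U$. It follows that
\begin{equation}
(X_1,\ldots,X_n,U\diag(\Lambda')U^T)\overset{d}{=}(G_1,\ldots,G_n,S)\quad\text{under }\mathbb Q. \label{same}
\end{equation}
This proves the first claim.

Put $\omega=U^Tu$. Under $\mathbb Q$, it is uniform on the sphere and independent of $(\Lambda,\Lambda')$. Define probability measures by
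\begin{equation*}
\frac{d\mathbb Q_1}{d\mathbb Q}\propto\exp\Big(\frac\lambda2\sum_j\Lambda_j\omega_j^2\Big),\qquad
\frac{d\mathbb Q_2}{d\mathbb Q}\propto\exp\Big(\frac\lambda2\sum_j\Lambda_j'\omega_j^2\Big).
\end{equation*}
The first exponent is $\langle\lambda uu^T,R\rangle$. Thus $\mathbb Q_1$ describes the algorithm when $R=\lambda uu^T+W$.

By \eqref{same}, the output under $\mathbb Q_2$ is distributed as $(G_1,\ldots,G_n)$ under the density $L_u\propto\exp(\lambda u^TSu/2)$. This density factorizes. Under it, the variables remain independent, with
\begin{equation*}
G_i\sim N(0,I+a_iuu^T),\qquad G_i'\sim N(0,I+a_i'uu^T),\qquad W'\overset{d}{=}c_w\lambda uu^T+W,
\end{equation*}
where $a_i'=-a_i/(1+2a_i)$. Here we used $1-\lambda w_i=1/(1+a_i)$. Hence the output has exactly the desired distribution under $\mathbb Q_2$.

It remains to show that $\mathbb Q_1$ and $\mathbb Q_2$ are close in total variation. Their densities are functions of $(\Lambda,\Lambda',\omega)$, so it suffices to compare the distributions of this triple.

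\emph{Step 4: the eigenvalues.} We use a second moment argument, as in \citet{mrz2015}. Let $v$ and $v'$ be independent uniform unit vectors, and put $q=v^Tv'$. The marginal density of $(\Lambda,\Lambda')$ under $\mathbb Q_1$, relative to $\mathbb Q$, has second moment $E\exp(\lambda^2q^2/2)$. Under $\mathbb Q_2$, the marginal density is the average of $L_v$ over $v$. By \eqref{det}, its second moment is
\begin{equation*}
E\Big[e^{c_w^2\lambda^2q^2/2}\prod_i(1-a_i^2q^2)^{-1/2}(1-a_i'^2q^2)^{-1/2}\Big]\le Ee^{\lambda^2q^2},
\end{equation*}
because $n\bar a^2\ll\lambda^2$. The even moments of $q$ are at most those of $N(0,1/d)$. Therefore, both second moments are at most $(1-2\lambda^2/d)^{-1/2}\to1$. Both marginal distributions are thus within $o(1)$ in total variation of the one under $\mathbb Q$. By Step 2, both give probability $1-o(1)$ to $\mathcal L\times\mathcal L$.

\emph{Step 5: the eigenvectors.} Fix $\Lambda,\Lambda'\in\mathcal L$. For $0\le s\le1$, put $D_s=\frac\lambda2\diag\{(1-s)\Lambda+s\Lambda'\}$. Let $\mu_s$ be the distribution on the sphere with density proportional to $\exp(\omega^TD_s\omega)$. The conditional distributions of $\omega$ under $\mathbb Q_1$ and $\mathbb Q_2$ are $\mu_0$ and $\mu_1$. We have
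\begin{equation*}
\|D_s\|_{\op}\le C\lambda\sqrt d=o(d),\qquad\|D_1-D_0\|_F\le3\lambda\sqrt d .
\end{equation*}
The Bakry--\'Emery criterion states that a density $e^{-\Psi}$ with $\mathrm{Ric}+\nabla^2\Psi\ge r>0$ satisfies $\Var(g)\le r^{-1}E\|\nabla g\|^2$ \citep[Proposition 4.8.1]{bgl2014}. The sphere has Ricci curvature $d-2$, and the spherical Hessian of $\omega^TD_s\omega$ has norm at most $4\|D_s\|_{\op}$. Thus we may take $r=d/2$ for every $\mu_s$.

Since $\omega_j$ has mean zero, the inequality first gives $E_{\mu_s}\omega_j^2\le2/d$. Applying it again,
\begin{equation*}
\Var_{\mu_s}\{\omega^T(D_1-D_0)\omega\}\le\frac8dE_{\mu_s}\|(D_1-D_0)\omega\|^2\le\frac{16\|D_1-D_0\|_F^2}{d^2}\le\frac{144\lambda^2}{d}.
\end{equation*}
The left-hand side is the second derivative in $s$ of the log normalizing constant of $\mu_s$. The Kullback--Leibler divergence between $\mu_0$ and $\mu_1$ is therefore at most $72\lambda^2/d\to0$. Pinsker's inequality and Step 4 finish the proof. All bounds are uniform in $u$ and $a_1,\ldots,a_n$.
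\end{proof}

We need three lemmas for Theorem \ref{thm:comp}. The first combines the Gaussianization of \citet{mw2015} and \citet{bbh2018} with the treatment of the diagonal in \citet{bbh2019}. We include a proof for completeness.

\begin{lem}\label{lem:clique}
Let $d=4N$, $m^2\ll N$, and $0<\mu\le1/\log d$. A randomized polynomial-time map sends $\mathcal G(N)$ to $W$ and $\mathcal G(N,m)$ to $\mu m\,uu^T+W$, up to $o(1)$ in total variation. Here $\sqrt m\,u$ is the indicator of a uniform $m$-subset of $\{1,\ldots,d\}$, independent of $W$.
\end{lem}

\begin{proof}
Fill the diagonal of a $d\times d$ matrix with fair bits. With probability tending to one, at least $N$ of them equal one. Map the vertices to these positions by a uniform random injection, and copy the adjacency entries. Fill the other off-diagonal entries symmetrically with fair bits. Under $\mathcal G(N)$, all entries on and above the diagonal are independent fair bits, up to the exceptional event.

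Under $\mathcal G(N,m)$, compare the result with a matrix of fair bits in which a uniform $m\times m$ principal block, including its diagonal, is set to one. In both experiments, given the diagonal, the block is uniform among the positions with diagonal entry one. The remaining off-diagonal entries are fair bits. Only the distributions of the diagonal differ. By \eqref{hyp}, their chi-square divergence is $E2^J-1\le e^{m^2/d}-1\to0$.

Next, let $r(x)=\min(e^{\mu x-\mu^2/2},2)$. Replace each off-diagonal one by a draw with density proportional to $r\phi$, and each zero by a draw with density proportional to $(2-r)\phi$. Rejection sampling from $\phi$ has acceptance probability $1/2+o(1)$, so $d$ trials per entry suffice. A normal tail bound gives
\begin{equation*}
0\le1-\int r\phi\le1-\Phi\Big(\frac{\log2}{\mu}-\frac\mu2\Big)=o(d^{-2}).
\end{equation*}
Thus a one becomes $N(\mu,1)$ and a fair bit becomes $N(0,1)$, with error $o(d^{-2})$. On the diagonal, use $\mu/\sqrt2$ in place of $\mu$ and multiply the result by $\sqrt2$.
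\end{proof}

The second lemma is a standard likelihood expansion.

\begin{lem}\label{lem:lan}
Let $\mu_n$ and $\nu_n$ be probability measures that both give mass $1-o(1/n)$ to a set $\mathcal B_n$. Suppose that, uniformly on $\mathcal B_n$,
\begin{equation*}
d\nu_n/d\mu_n=1+c_n\psi_n/\sqrt n+o(n^{-1/2}),\qquad c_n\to c .
\end{equation*}
Suppose also that $\psi_n=0$ outside $\mathcal B_n$, $\sup|\psi_n|=o(\sqrt n)$, $\int\psi_n\,d\mu_n\to0$, and $\int\psi_n^2\,d\mu_n\to s^2$. For a sample of size $n$ from $\mu_n$, let $\sqrt n\,\Delta_n$ be the sum of the centered values of $\psi_n$. Then $\Delta_n\xrightarrow{d}N(0,s^2)$, and the log likelihood ratio of the sample is $c\Delta_n-c^2s^2/2+o_p(1)$.
\end{lem}

\begin{proof}
The limit of $\Delta_n$ follows from Lindeberg's theorem. Let $x_i$ be the value of $(d\nu_n/d\mu_n-1)1_{\mathcal B_n}$ at observation $i$. Then $Ex_i=o(1/n)$, and $\sum_ix_i-c_n\Delta_n$ has variance $o(1)$. Hence $\sum_ix_i=c\Delta_n+o_p(1)$. Moreover, $|x_i|=o(1)$ uniformly and $nEx_i^2\to c^2s^2$. Chebyshev's inequality gives $\sum_ix_i^2=c^2s^2+o_p(1)$. With probability tending to one, the log likelihood ratio is $\sum_i\log(1+x_i)$. Expanding the logarithm proves the claim.
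\end{proof}

Let $Z\sim N(0,1)$ and $Y\mid Z\sim N(0,1+\theta\He_2(Z))$, where $Y$ now denotes a single response. This is the distribution of $(u^TX_i,Y_i)$ under $P_u$. Let $\nu$ be the distribution of $Y$ given $|Y|\le\ell$. Let $f(z\mid y)$ be the density of $Z$ given $Y=y$ with respect to $N(0,1)$.

Let $P_*$ be the distribution of a sample in which $Y_i\sim\nu$ is independent of $X_i\sim N(0,I_p)$. Let $\tilde P_u$ be $P_u$ conditioned on $\max_i|Y_i|\le\ell$. Because
\begin{equation*}
P(|Y|>\ell)\le P(Z^2>1/\theta)+2\{1-\Phi(\ell/\sqrt2)\}=o(1/n),
\end{equation*}
the total variation distance between $P_u$ and $\tilde P_u$ is $o(1)$, uniformly in $u$. Furthermore,
\begin{equation}
\frac{d\tilde P_u}{dP_*}=\prod_{i=1}^nf(u^TX_i\mid Y_i). \label{lr}
\end{equation}

\begin{lem}\label{lem:exp}
Uniformly in $|y|\le\ell$ and $z\in\mathbb R$,
\begin{equation}
\begin{split}
f(z\mid y)={}&1+\frac{\theta\He_2(y)+\theta^2\He_4(y)}2\He_2(z)+\frac{\theta^2}8\He_4(y)\He_4(z)\\
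&+O\big(\theta^3\ell^6(1+z^6)e^{\theta\ell^2z^2}\big).
\end{split}\label{f}
\end{equation}
Moreover, every test with $\limsup_nE_0\varphi_n\le\alpha$ satisfies $\limsup_nE_*\varphi_n\le\Pi(h)$.
\end{lem}

\begin{proof}
Let $g(a,\cdot)$ be the density of $N(0,1+a)$ with respect to $N(0,1)$. Taylor's theorem in $a$ gives, for $a\ge-1/2$,
\begin{equation}
\Big|g(a,x)-1-\frac a2\He_2(x)-\frac{a^2}8\He_4(x)\Big|\le C|a|^3(1+x^6)e^{|a|x^2/2}. \label{g}
\end{equation}
Apply this with $a=\theta\He_2(z)$ and $x=y$, and use $\He_2^2=\He_4+4\He_2+2$. Integrating over $z$, we obtain
\begin{equation}
\bar g(y):=Eg(\theta\He_2(Z),y)=1+\frac{\theta^2}4\He_4(y)+O(\theta^3\ell^6),\qquad|y|\le\ell. \label{marg}
\end{equation}
Since $f(z\mid y)=g(\theta\He_2(z),y)/\bar g(y)$, division gives \eqref{f}.

By \eqref{marg}, Lemma \ref{lem:lan} applies to $N(0,1)$ and $\nu$ with $\psi_n(y)=\He_4(y)1(|y|\le\ell)$, $c=h^2/4$, and $s^2=24$. Under $P_0$, the log likelihood ratio of $P_*$ to $P_0$ therefore converges to $N(-3h^4/4,3h^4/2)$. The last claim follows from the Neyman--Pearson lemma and Le Cam's third lemma.
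\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:comp}]
Set
\begin{equation*}
N=\lfloor n^{2/3}/4\rfloor,\quad d=4N,\quad m=\lceil\sqrt n\,\theta\ell^4\rceil,\quad\lambda=m/\ell,\quad\bar a=2\theta\ell^2 .
\end{equation*}
Then $m\le k$ and $d\le p$. Since $m=O(n^{1/4}\ell^4)$, we also have $m\le N^{2/5}$ and $\lambda^2\ll d$. Finally, $n\bar a^2/\lambda^2\le4/\ell^2\to0$. Thus Proposition \ref{prop:align} applies, as does Lemma \ref{lem:clique} with $\mu=1/\ell$. Let $u$ have the distribution in that lemma, padded with $p-d$ zeros.

\emph{Step 1: the simulated family.} Fix $t\ge0$. Given a graph, form $R$ by Lemma \ref{lem:clique}. Independently draw $Y_i\sim\nu$ and uniform signs $\zeta_i$, and put
\begin{equation*}
a_i=\theta\He_2(Y_i)+\theta^2\He_4(Y_i)+\theta\zeta_i\sqrt{2+tY_i^2}.
\end{equation*}
Then $|a_i|\le\bar a$. Run the algorithm of Section 4, and append $p-d$ independent standard normal covariates to each $X_i$.

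Under $\mathcal G(N)$, the resulting sample is within $o(1)$ of $P_*$ in total variation. Under $\mathcal G(N,m)$, it is within $o(1)$ of the following experiment. Draw $u$ and the pairs $(Y_i,\zeta_i)$, and then draw independent $X_i\sim N(0,I_p+a_iuu^T)$. Let $P^{(t)}$ be the joint distribution of $u$ and the sample in this experiment.

\emph{Step 2: rounding.} The procedure can be carried out with polynomially many digits. Indeed, the GOE eigenvalue density is proportional to $\prod_{j<l}|x_j-x_l|e^{-\|x\|^2/4}$, and hence is at most $\exp(Cd^2\log d-\|x\|^2/8)$. An eigenvalue gap below $2^{-d^3}$ therefore has GOE probability $o(e^{-d})$. Up to $o(1)$ in total variation, $R$ and $S$ have densities relative to the GOE with second moments at most $e^d$. For $R$ this follows from $\lambda^2\ll d$, and for $S$ it follows from \eqref{rho}.

By the Cauchy--Schwarz inequality, all eigenvalue gaps of $R$ and $S$ exceed $2^{-d^3}$ with probability tending to one. Their eigenvectors can then be computed to any polynomial number of digits in polynomial time. The uniform variables used in rejection sampling have bounded densities, and so do the coordinates of the sample under $P_*$ and $P^{(t)}$. For large $C$, with probability tending to one, none of them lies within $2^{-n^C}$ of an acceptance or rounding boundary. Thus a circuit of polynomial size supplies the test with the correct digits with probability tending to one.

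Assumption 3 now implies that
\begin{equation}
E^{(t)}\varphi_n-E_*\varphi_n\to0\qquad\text{for every fixed }t\ge0. \label{hard}
\end{equation}

\emph{Step 3: comparison with the regression model.} Let $\tilde P$ be the joint distribution of $u$ and a sample from $\tilde P_u$, and put $Z_i=u^TX_i$. Under $P^{(t)}$, let $f_t(z\mid y)$ be the density of $Z_i$ given $Y_i=y$ with respect to $N(0,1)$. It is the average of $g(a_i,z)$ over $\zeta_i$. We have
\begin{equation*}
\frac{dP^{(t)}}{d\tilde P}=\prod_{i=1}^n\frac{f_t(Z_i\mid Y_i)}{f(Z_i\mid Y_i)} .
\end{equation*}
Since $\He_2(y)^2+2=\He_4(y)+4y^2$,
\begin{align*}
E(a_i\mid Y_i=y)&=\theta\He_2(y)+\theta^2\He_4(y),\\
E(a_i^2\mid Y_i=y)&=\theta^2\{\He_4(y)+(t+4)y^2\}+O(\theta^3\ell^6).
\end{align*}
Comparing \eqref{g} with \eqref{f}, we obtain, uniformly in $|y|,|z|\le\ell$,
\begin{equation*}
\frac{f_t(z\mid y)}{f(z\mid y)}=1+\frac{(t+4)\theta^2}{8}\,y^2\He_4(z)+O(\theta^3\ell^{12}).
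\end{equation*}
The remainder is $o(n^{-1/2})$. The event $|Z_i|>\ell$ has probability $o(1/n)$ under both distributions. Under $\tilde P$, the pairs $(Z_i,Y_i)$ are independent and identically distributed, and their moments converge to those of two independent standard normals.

Lemma \ref{lem:lan} therefore applies with $\psi_n=y^2\He_4(z)1(|y|,|z|\le\ell)$ and $s^2=3\cdot24=72$. Under $\tilde P$,
\begin{equation}
\log\frac{dP^{(t)}}{d\tilde P}=c_t\Delta_n-36c_t^2+o_p(1),\qquad c_t=\frac{(t+4)h^2}{8}, \label{lan}
\end{equation}
where $\Delta_n\xrightarrow{d}N(0,72)$ and $\Delta_n$ does not depend on $t$.

\emph{Step 4: analytic continuation.} Every subsequence has a further subsequence along which $E_*\varphi_n$ tends to some $\gamma$ and $(\varphi_n,\Delta_n)$ converges in distribution under $\tilde P$ to some $(\varphi,\Delta)$. The limit of the likelihood ratio in \eqref{lan} has mean one, so the likelihood ratios are uniformly integrable. Together with \eqref{hard}, this gives
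\begin{equation*}
E\big[\varphi\exp(c_t\Delta-36c_t^2)\big]=\lim E^{(t)}\varphi_n=\gamma\qquad\text{for all }t\ge0 .
\end{equation*}
If $h=0$, this states that $E\varphi=\gamma$. Suppose that $h>0$. The function $c\mapsto E[\varphi\exp(c\Delta-36c^2)]$ is entire, because $\varphi$ is bounded and $\Delta$ is normal. It equals $\gamma$ on $[h^2/2,\infty)$, and hence also at $c=0$. Again $E\varphi=\gamma$.

We conclude that $\tilde E\varphi_n-E_*\varphi_n\to0$. The infimum in \eqref{env} is at most $\tilde E\varphi_n+o(1)$. Lemma \ref{lem:exp} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:scan}]
Condition on the first half of the sample, and let $\tau(v)$ be the conditional mean of $\hat\tau(v)$. The dependence of a summand on $v$ is through the signs of $v^T(X_i-X_{i'})$ and $v^T(X_i+X_{i'})$. On any $n$ pairs, the vectors with $\|v\|_0\le m$ produce at most $\{p(4n+1)\}^m$ sign patterns. Symmetrization and Hoeffding's inequality show that, for a large absolute constant $C_1$,
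\begin{equation}
\sup_{\|v\|_0\le m}|\hat\tau(v)-\tau(v)|\le\frac{C_1}2\sqrt{\frac{m\log p}{n}} \label{vc}
\end{equation}
with probability tending to one.

We next evaluate $\tau(v)$. Put $r=X_i^T(\tilde\beta-\beta_0)$ and $\sigma^2=\sigma(X_i)^2\ge1/2$. Given $X_i$, the variable $\tilde\epsilon_i^2$ is distributed as the square of a draw from $\frac12N(r,\sigma^2)+\frac12N(-r,\sigma^2)$. By Taylor's theorem, this mixture is within $Cr^2$ of $N(0,\sigma^2)$ in total variation. Replacing residuals by errors therefore changes $\tau(v)$ by at most $C\|\Sigma^{1/2}(\tilde\beta-\beta_0)\|^2$. This is $o_p(n^{-1/2})$ by \eqref{lasso}. Under $H_0$, it follows that $\sup_v|\tau(v)|=o_p(n^{-1/2})$. By \eqref{vc}, the size tends to zero.

Under \eqref{alt}, put $Z_i=u^TX_i$. The ratio $\xi_{i'}/\xi_i$ is Cauchy, so
\begin{align*}
E\{\sgn(\epsilon_i^2-\epsilon_{i'}^2)\mid X_i,X_{i'}\}&=\frac4\pi\arctan\frac{\sigma(X_i)}{\sigma(X_{i'})}-1\\
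&=\frac\theta\pi(Z_i^2-Z_{i'}^2)+O\{\theta^2(1+Z_i^4+Z_{i'}^4)\}.
\end{align*}
For $v\ne0$, let $Z_i^v$ be $v^TX_i$ divided by its standard deviation, and let $q(v)$ be its correlation with $Z_i$. Put $D=(Z_i^v)^2-(Z_{i'}^v)^2$. Then $E(Z_i^2-Z_{i'}^2\mid Z_i^v,Z_{i'}^v)=q(v)^2D$ and $E|D|=4/\pi$. Because $\theta^2=O(n^{-1/2})$, we obtain, uniformly in $v$,
\begin{equation*}
\tau(v)=\frac{4\theta}{\pi^2}q(v)^2+O_p(n^{-1/2}).
\end{equation*}
In case (b), take $v=u$, for which $q(v)=1$. In case (a), note that
\begin{equation*}
1=u^T\Sigma u\le\|u\|_1\|\Sigma u\|_\infty\le\sqrt{k/C_{\min}}\,\|\Sigma u\|_\infty .
\end{equation*}
Hence some coordinate vector $v$ has $q(v)^2\ge C_{\min}/(C_{\max}k)$. In both cases, $\theta q(v)^2\gg\sqrt{m\log p/n}$. By \eqref{vc}, the power tends to one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:info}]
Put $m=\min(k,\lfloor\sqrt n\rfloor)$. Since $n\theta^2=O(\sqrt n)$ and $\log p=O(\ell)$, we have $n\theta^2\ll m\ell$. Let $\sqrt m\,u$ and $\sqrt m\,u'$ be the indicators of independent uniform $m$-subsets of $\{1,\ldots,p\}$. Then $q=u^Tu'=J/m$, where $J$ is the size of their intersection.

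We expand $f(\cdot\mid y)$ in Hermite polynomials, as in \citet{dplb2024}. This function is even and has mean one under $N(0,1)$, so its nonconstant terms have degree at least two. Mehler's formula and \eqref{f} give
\begin{equation*}
E_*\{f(u^TX_i\mid Y_i)f(u'^TX_i\mid Y_i)\}\le1+q^2\iint\{f(z\mid y)-1\}^2\phi(z)\,dz\,\nu(dy)\le1+C\theta^2q^2 .
\end{equation*}
The average of \eqref{lr} over $u$ therefore has second moment at most $E\exp(\eta_n\ell J^2/m)$, where $\eta_n=Cn\theta^2/(m\ell)\to0$.

The contribution of $J\le mn^{-1/4}$ is at most $E\exp(\eta_n\ell n^{-1/4}J)$. This tends to one by \eqref{hyp}, because $m^2/p\le1/\kappa$. For $j>mn^{-1/4}$,
\begin{equation*}
P(J=j)\le\binom mj\Big(\frac mp\Big)^j\le\Big(\frac{em^2}{jp}\Big)^j\le(Cn^{-1/4})^j .
\end{equation*}
Since $J\le m$, these values contribute at most $\sum_{j\ge1}(Cn^{\eta_n-1/4})^j\to0$. Hence the average of $P_u$ over $u$ is within $o(1)$ of $P_*$ in total variation. Lemma \ref{lem:exp} gives \eqref{env}.
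\end{proof}

\end{document}
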